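# Pruned Renormalized Normalized Maximum Likelihood and the Optimal Error Probability for Learning Gaussian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alipourfard and Gao proposed the renormalized normalized maximum likelihood (RNML) metric for Gaussian networks. They argued that, for a fixed distribution and variable ordering, it eventually prefers the minimal I-map. We replace this statement with a finite sample theorem that covers every error probability and every edge strength. Our metric is a pruned version of RNML. It is decomposable, and its only tuning parameter is set by the tolerated error probability δ. For networks with m nodes, in-degree at most d and edge strength at least κ, we give an explicit sufficient sample size and a lower bound that holds for all procedures. Under mild growth conditions the two agree in their leading constant. The exception is the case where d ≥ 2, dκ² > 3 and ln(m/δ) is of order d ln m, in which they agree within a factor of four. We also show that every criterion that penalizes the likelihood by a function of the number of parents, including AIC, BIC and the extended BIC, can be worse by an unbounded factor.

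## 1 Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph and one conditional distribution for each node. In score based learning, the graph is estimated by optimizing a scoring metric. The basic question about a metric is how likely it is to select a wrong graph from a given number of observations.

Alipourfard and Gao (2018) derived two minimum description length (MDL) metrics for Gaussian networks: a three-part code, and an RNML code based on Rissanen (2000). Their Theorem 1 states that, among the networks consistent with a given ordering, the minimal I-map asymptotically has the shortest RNML code. The distribution is fixed and no error bound is given. We will see that the statement also needs an assumption on the means.

Stronger guarantees are known for other scores. Van de Geer and Bühlmann (2013) studied penalized likelihood in high dimensions. For a known ordering, Cao, Khare and Ghosh (2019) and Lee, Lee and Lin (2019) proved consistency of Bayesian scores. The latter result assumes bounded eigenvalues and a sample size that is a large multiple of $(d+\kappa^{-2})\ln m$. Sample complexity bounds with unspecified constants are available for equal variance networks (Gao, Tai and Aragam 2022; Daskalakis, Kandiros and Yao 2025) and for poly-forests (Gao, Wang and Aragam 2025). Tan, Anandkumar and Willsky (2010) analyzed the error exponent of maximum likelihood for a fixed Gaussian tree.

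For a single regression with correlated predictors, Wainwright (2009) and Gao and Aragam (2025) obtained the optimal order of the sample size. When the sparsity is unknown, the penalty of Gao and Aragam is tuned to the signal strength. Jin, Kim and Rao (2011) found the exact constant for vanishing error probability, with independent predictors and a known, fixed support size.

In this paper, we determine the trade-off between sample size and error probability for a whole network. When single edges are the bottleneck, the minimax sample size for error probability $\delta$ is, to first order, the solution of

$$
\delta=m\left[1-\frac{\big(\sqrt{1+\kappa^2}-m^{1/n}\big)^2}{\kappa^2}\right]^{n/2},\qquad m^{1/n}<\sqrt{1+\kappa^2}. \tag{1}
$$

A pruned RNML metric attains it without knowing $d$, $\kappa$ or the variances. The result ranges from fixed networks with exponentially small error to large networks with far fewer than $d\ln m$ observations.

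Several ingredients are borrowed. Discarding a model that is beaten by a submodel is part of Occam's window (Madigan and Raftery 1994), and it is a standard device for speeding up structure search (Teyssier and Koller 2005). The structure code is that of Lam and Bacchus (1994). The hyperbolic functions in our bounds come from the classical theory of the sample correlation (Fisher 1915). For weak edges, our sample size reduces to the sum of square roots familiar from the Gaussian sequence model (Butucea et al. 2018).

Section 2 introduces the model. Sections 3 and 4 define the two metrics, and Section 5 proves the main theorem. Section 6 proves the lower bound. Sections 7 and 8 treat small and large networks, and the latter contains the comparison with penalized likelihood.

## 2 Gaussian Networks

Let $\rho$ be a nondegenerate Gaussian distribution of the ordered variables $x_1,\dots,x_m$, and put $V_i=\{1,\dots,i-1\}$. There is a unique representation

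$$
x_i=f_i+\varepsilon_i,\qquad f_i=\beta_{i0}+\sum_{j\in\pi_i}\beta_{ij}x_j,
$$

in which $\pi_i\subseteq V_i$, $\beta_{ij}\ne0$ for $j\in\pi_i$, and $\varepsilon_i\sim N(0,\tau_i)$ is independent of $x_{V_i}$. The parent sets $\pi_i$ form the minimal I-map $B_s$.

For $1\le d<m$ and $\kappa>0$, let $\mathcal G(m,d,\kappa)$ consist of the distributions that satisfy, for every $i$,

$$
|\pi_i|\le d,\qquad \operatorname{Var}(f_i\mid x_{V_i\setminus A})\ge|A|\,\kappa^2\tau_i\quad\text{for all }A\subseteq\pi_i. \tag{2}
$$

If $\Sigma$ is the covariance matrix, the second condition holds with $\kappa^2=\lambda_{\min}(\Sigma)\min_{i,\,j\in\pi_i}\beta_{ij}^2/\tau_i$. It does not itself bound the eigenvalues of $\Sigma$. Since it conditions on all other predecessors, it is more demanding than the corresponding margin of Gao and Aragam (2025), which conditions only on small sets.

For $Q\ge1$, we say that $\rho$ has *spread* at most $Q$ if $\mathbb E f_i^2\le Q(|\pi_i|+1)\kappa^2\tau_i$ at every node that has parents.

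We observe $n$ independent samples, and $x_i^n\in\mathbb R^n$ denotes the observations of $x_i$. Fix a node $i$ and a candidate parent set $U\subseteq V_i$. Let $\mathrm{RSS}(U)$ be the residual sum of squares of $x_i^n$ regressed on $x_U^n$ and an intercept. We write

$$
k=|U|+1,\qquad s_U=\ln\frac{\|x_i^n\|^2}{\mathrm{RSS}(U)} .
$$

## 3 A Pruned Three-Part Code Scoring Metric

A score must guard against two kinds of multiplicity. A node has at most $m^u$ ways to acquire $u$ false parents, which calls for $\ln m$ nats per parent. Each node must also fail with probability of order $\delta/m$ at most, which calls for a further $h=\ln(m/\delta)$ nats. An additive penalty charges the second amount for every parent. Pruning charges it once for each comparison.

Given a local score $L$ and a margin $h>0$, call a candidate set $U$ *admissible* if

$$
L(U)+h<L(W)\quad\text{for every }W\subsetneq U .
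$$

The empty set is always admissible. The *pruned score* $L^h(U)$ equals $L(U)$ for admissible candidates and $+\infty$ for all other sets. The score $L^h(B)$ of a network is the sum of its local pruned scores, so it is decomposable.

The three-part code of Alipourfard and Gao has local length $\frac n2\ln\mathrm{RSS}(U)+k(\frac12\ln n+\ln m)$, up to a constant. We replace its parameter cost by a small discount on the likelihood:

$$
L_3(U)=(1-2\eta)\frac n2\ln\mathrm{RSS}(U)+|U|\ln m,\qquad k\le\eta n. \tag{3}
$$

The pruned version of (3) needs no assumption on the spread. The metric of the next section needs neither the constant $\eta$ nor a sparsity cap.

## 4 Normalized Maximum Likelihood

Put $\hat\tau=\mathrm{RSS}(U)/n$ and $\hat R=\|x_i^n\|^2/n-\hat\tau$. The local RNML length of Alipourfard and Gao is

$$
\frac n2\ln\hat\tau-\ln\Gamma\Big(\frac k2\Big)-\ln\Gamma\Big(\frac{n-k}2\Big)+\frac k2\ln\frac{\hat R}{\hat\tau}. \tag{4}
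$$

Let $\mathrm{kl}(a\|b)$ be the relative entropy between Bernoulli distributions. By Stirling's formula, (4) equals

$$
-\frac n2\,\mathrm{kl}\big(k/n\,\|\,1-e^{-s_U}\big)+g(k)
$$

up to a term that does not depend on $U$. Here $g(k)$ is $\frac12\ln(k(n-k))$ minus two Stirling remainders, each in $(0,1/6)$. In particular, $|g(k)-g(k')|\le|k-k'|$ for integers $1\le k,k'<n$.

### 4.1 Inconsistency of the Unmodified Metric

**Proposition 1.** For fixed $\rho$, the metric (4) selects $B_s$ with probability tending to one if and only if no root other than $x_1$ has mean zero.

**Proof.** Let $F=\frac{n-k}{k}(e^{s_U}-1)$. Up to a constant, (4) is $\frac n2\ln\frac{\mathrm{RSS}(U)}{n-k}+\frac k2\ln F+g(k)$.

Suppose that $f_i\not\equiv0$. For $U\supseteq\pi_i$, we have $\ln F=\ln n+O_P(1)$, and the first term changes by $O_P(1)$. Each superfluous parent therefore costs $\frac12\ln n+O_P(1)$. For $U\not\supseteq\pi_i$, the first term increases by order $n$. Also $\ln F\ge-O_P(1)$, because $F$ has a noncentral $F$ distribution given the regressors. Hence $\pi_i$ is selected with probability tending to one.

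Suppose instead that $f_i\equiv0$ and $i>1$. The length of $\{1\}$ minus that of $\emptyset$ converges in distribution to $\ln(Z_0^2+Z_1^2)-\ln|Z_0|-Z_1^2/2+c$, where $Z_0,Z_1$ are independent standard normal variables and $c$ is a constant. This limit is negative with positive probability. ∎

### 4.2 Pruned Renormalized Normalized Maximum Likelihood Scoring Metric

For real $0<k<n$ and real $s$, put $F=\frac{n-k}k(e^s-1)$ and

$$
\Phi^n_k(s)=\begin{cases}\frac n2\,\mathrm{kl}(k/n\,\|\,1-e^{-s}),&F>1,\\[2pt]0,&F\le1.\end{cases}
$$

The truncation at $F=1$ follows the gMDL criterion of Hansen and Yu (2001). Our metric is the pruned version of

$$
L_{\mathrm{RNML}}(U)=-\Phi^n_k(s_U)+g(k)+|U|\ln m,\qquad k<n. \tag{5}
$$

**Lemma 1.**

(a) $\Phi^n_k$ is convex, nondecreasing and $\frac{n-k}2$-Lipschitz. For $0<\eta<1$,
$$\Phi_k^n(s)\ge(1-\eta)\frac{n-k}2s-\frac k{2\eta}.$$

(b) If $1\le j\le k$ and $s\ge0$, then $\Phi^n_j(s)-\Phi^n_k(s)\le\frac{k-j}2\ln^+\!\big(n(e^s-1)\big)$.

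(c) If $u>0$ and $k+u<n$, then $\Phi^n_{k+u}(s+w)\le\Phi^n_k(s)+\Phi^{n-k}_u(w)$ for all real $s,w$.

(d) Let $\omega$ be uniform on the unit sphere of $\mathbb R^D$, $D\ge3$. Let $\mathcal A$ be an affine subspace of dimension $1\le u<D$, and put $w=-2\ln\operatorname{dist}(\omega,\mathcal A)$. If $u\ge2$ or $0\in\mathcal A$, then $P(\Phi^D_u(w)>x)\le e^{-x}$. Otherwise this probability is at most $e^{-x(D-2)/(D-1)}$.

**Proof.** Where $F>1$, we have $\partial_s\Phi=\frac{n-k}2(1-1/F)$ and $\partial_k\Phi=-\frac12\ln F$. Also $F\ge1/\eta$ once $s\ge k/(\eta(n-k))$. Parts (a) and (b) follow by integration.

For (c), increase $s$ and $w$, if necessary, until both have $F\ge1$. This leaves the right side unchanged and does not decrease the left side. By the chain rule, the right side is now $n/2$ times the relative entropy between

$$
\Big(\frac kn,\frac un,\frac{n-k-u}n\Big)\quad\text{and}\quad\big(1-e^{-s},\ e^{-s}(1-e^{-w}),\ e^{-s-w}\big).
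$$

Merging the first two cells cannot increase relative entropy, which gives (c).

For (d), first let $0\in\mathcal A$. The squared length $r$ of the projection of $\omega$ on $\mathcal A$ satisfies $P(r\ge a)\le e^{-(D/2)\mathrm{kl}(u/D\|a)}$ for $a>u/D$ (Dasgupta and Gupta 2003, Lemma 2.2). This is the claim.

In general, the component of $\omega$ orthogonal to the directions of $\mathcal A$ has density proportional to $(1-\|v\|^2)^{(u-2)/2}$ on the unit ball. For $u\ge2$ this is radially nonincreasing. A ball of given radius then has the greatest probability when centered at the origin, which reduces the claim to the linear case.

Finally, an affine line lies in a plane through the origin. The squared distance from $\omega$ to that plane has distribution function $v^{(D-2)/2}$. Combine this with $\Phi_1^D(w)\le\frac{D-1}2\max(w,0)$. ∎

## 5 Asymptotic Behavior

Let $\phi(x)=\operatorname{arcosh}(e^x)$ be the inverse of $\ln\cosh$, and put $\zeta_\ell=\operatorname{arsinh}(\kappa\sqrt\ell)$. The function $\phi$ is increasing and concave, with $\phi(0)=0$ and $\phi(x)\ge\sqrt{2x}$. Integrating $\tanh(ct)\le c\tanh t$ gives

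$$
\ln\cosh(ct)\le c^2\ln\cosh t,\qquad \phi(cx)\ge\sqrt c\,\phi(x)\qquad(c\ge1). \tag{6}
$$

For $h,M>0$, define $N_\ell=N_\ell(h,M)$ by

$$
\phi\Big(\frac h{N_\ell}\Big)+\phi\Big(\frac{h+\ell M}{N_\ell}\Big)=\zeta_\ell, \tag{7}
$$

and put $N(h,M)=\max(N_1,N_d)$. The first term of (7) allows for $\ell$ true parents that look weaker than they are. The second allows for $\ell$ false parents that look strong.

**Theorem 1.** For every $\gamma\in(0,1]$ there is a constant $C=C(\gamma)$ with the following property. Let $\rho\in\mathcal G(m,d,\kappa)$ have spread at most $Q$. Let $h>0$ and $M=\ln m+C\ln(edQ)$, and suppose that

$$
n\ge\max\{(1+\gamma)N(h,M),\ Cd\}.
$$

Then, with probability at least $1-Cme^{-h}$,

$$
L^h_{\mathrm{RNML}}(B_s)<L^h_{\mathrm{RNML}}(B_{s'})
$$

simultaneously for all structures $B_{s'}\ne B_s$ consistent with the ordering. The same holds for $L_3^h$ with $\eta=\gamma^2/100$. For that metric, $Q$ may be replaced by $1$ whatever the spread of $\rho$.

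The proof uses two more lemmas.

**Lemma 2.** $N_\ell\le\max(N_1,N_d)$ for $1\le\ell\le d$.

**Proof.** Let $x=h/n$ and $y=(h+\ell M)/n$ for real $n>0$. Taking $\sinh$ in (7) shows that $n\ge N_\ell$ is equivalent to

$$
\ell^{-1/2}\Big(e^y\sqrt{e^{2x}-1}+e^x\sqrt{e^{2y}-1}\Big)\le\kappa .
$$

Both $e^y$ and $e^{2y}-1$ are power series in $\ell$ with nonnegative coefficients, so they are log-convex in $\ln\ell$. So is $\ell^{-1/2}$. Sums, products and square roots preserve this property. The left side therefore attains its maximum over $[1,d]$ at an endpoint. ∎

**Lemma 3.** Let $\varepsilon,\xi$ be independent standard Gaussian vectors in $\mathbb R^D$, $D\ge2$, with Gram matrix $G$. Define $T\ge0$ by $\cosh T=\operatorname{tr}G/(2\sqrt{\det G})$. Then $P(T>t)=(\cosh t)^{-(D-1)}$ for $t\ge0$. Moreover, whenever $T\le\zeta$,

$$
\|\varepsilon+\xi\sinh\zeta\|\ge\cosh(\zeta-T)\operatorname{dist}(\varepsilon,\mathbb R\xi),\qquad \operatorname{dist}(\varepsilon,\mathbb R\xi)\ge\frac{\|\varepsilon\|}{\cosh T}.
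$$

**Proof.** The first claim is the null distribution of the sphericity statistic of Mauchly (1940). To verify it, write
$$G=c\begin{pmatrix}1+v_1&v_2\\v_2&1-v_1\end{pmatrix}.$$
By the Wishart density, $v$ has density proportional to $(1-\|v\|^2)^{(D-3)/2}$ on the unit disc. The claim follows from $1-\|v\|^2=\cosh^{-2}T$.

For the inequalities, rotate and rescale so that $\xi=(1,0)$ and $\varepsilon=(a,b)$ with $b>0$. Then $1+a^2+b^2=2b\cosh T$. This gives $\|\varepsilon\|\le b\cosh T$, which is the second inequality. It also gives $a^2+(b-\cosh T)^2=\sinh^2T$. With $z=\zeta-T$, the Cauchy–Schwarz inequality yields

$$
a-(b-\cosh T)\sinh z\ge-\sinh T\cosh z .
$$

Hence $a+\sinh\zeta\ge b\sinh z\ge0$, and the first inequality follows. ∎

**Proof of Theorem 1.** Fix a node $i$, and write $S=\pi_i$, $k=|S|+1$ and $s=s_S$. Rescaling $x_i$ does not change score differences, so assume $\tau_i=1$. By decomposability, it suffices to show that $S$ uniquely minimizes the pruned local score outside an event of probability $O(e^{-h})$. Throughout, $\eta=\gamma^2/100$, implied constants depend only on $\eta$, and $C$ is large in terms of $\eta$.

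Put $\nu=n-d-1$. Since $n\ge Cd$, we have $\nu\ge(1-\eta)n$ and $2d\le\eta\nu$.

Up to a constant, both metrics have the form $L(U)=-\Psi_j(s_U)+g(j)+|U|\ln m$ with $j=|U|+1$. For (5), $\Psi_j=\Phi^n_j$. For (3), $\Psi_j(x)=(1-2\eta)nx/2$ and $g=0$. In both cases $\Psi_j$ is nondecreasing and $\frac{n-j}2$-Lipschitz. By Lemma 1(c) and 1(a), respectively, all allowed sizes satisfy

$$
\Psi_{j+u}(x+w)\le\Psi_j(x)+\Phi^{n-j}_u(w)+\frac u{2\eta}. \tag{8}
$$

For $1\le\ell\le d$, define

$$
a_\ell=h+\ell\ln(2d),\qquad b_\ell=h+\ell M,\qquad t_\ell=\phi(a_\ell/\nu),\qquad z_\ell=\zeta_\ell-t_\ell,
$$

$$
\sigma_\ell=2\ln\cosh z_\ell,\qquad I_\ell=\nu\sigma_\ell/2 .
$$

The choice of $M$ gives $a_\ell\le h+\eta b_\ell$ and $a_\ell+\ell(1+\ln m)\le b_\ell$. Subadditivity of $\phi$ and (6) give $t_\ell\le\phi(h/\nu)+\sqrt\eta\,\phi(b_\ell/\nu)$. Lemma 2 and (6) give

$$
\zeta_\ell\ge\sqrt{(1-\eta)(1+\gamma)}\,\big[\phi(h/\nu)+\phi(b_\ell/\nu)\big].
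$$

The square root is at least $1+\sqrt\eta+10\eta$, so $z_\ell\ge(1+10\eta)\phi(b_\ell/\nu)$. By convexity of $\ln\cosh$,

$$
z_\ell\ge t_\ell,\qquad I_\ell\ge(1+10\eta)b_\ell. \tag{9}
$$

We also note that

$$
\sum_{\emptyset\ne A\subseteq S}e^{-a_{|A|}}\le e^{-h}. \tag{10}
$$

We consider three cases for a competitor $U\ne S$.

*Case 1: $U$ contains $S$.* Write $U=S\cup B$ with $B\cap S=\emptyset$ and $|B|=u$. Given $x_{V_i}^n$, the direction of the residual of $S$ is uniform in a space of dimension $n-k$. By (8),

$$
L(S)-L(U)\le\Phi_u^{n-k}(s_U-s)+u/\eta-u\ln m .
$$

By Lemma 1(d) for linear subspaces, the probability that this exceeds $h$ for some $B$ is at most

$$
\sum_{u\ge1}\binom mu m^{-u}e^{u/\eta-h}\le\exp(e^{1/\eta})\,e^{-h}.
$$

Outside this event, no proper superset of $S$ is admissible. This settles root nodes, so assume from now on that $S\ne\emptyset$.

*Case 2: $U$ is contained in $S$.* Write $U=W=S\setminus A$ with $|A|=\ell\ge1$. Let $\mathcal H$ be the orthogonal complement of the intercept and the columns $x^n_W$. Its dimension is $D=n-k+\ell\ge\nu+1$.

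By (2), $f_i-\mathbb E[f_i\mid x_W]$ is a standard normal variable multiplied by $\sinh\zeta$, for some $\zeta\ge\zeta_\ell$. Let $\xi$ and $\varepsilon$ be the projections on $\mathcal H$ of the samples of this standard normal variable and of $\varepsilon_i$. Given $x_W^n$, they are independent standard Gaussian vectors in $\mathcal H$. Furthermore,

$$
\mathrm{RSS}(W)=\|\varepsilon+\xi\sinh\zeta\|^2,\qquad\mathrm{RSS}(S)\le\operatorname{dist}(\varepsilon,\mathbb R\xi)^2 .
$$

Lemma 3 gives $P(T>t_\ell)\le e^{-a_\ell}$. By that lemma and (10), outside an event of probability $e^{-h}$,

$$
0\le s_W\le s-\sigma_\ell\quad\text{for every }A. \tag{11}
$$

We claim that, outside a further event of probability $3e^{-h}$,

$$
\Psi_k(s)-\Psi_{k-\ell}(s-\sigma_\ell)\ge(1-4\eta)I_\ell>(1+5\eta)b_\ell\qquad(1\le\ell<k). \tag{12}
$$

The second inequality follows from (9). For the metric (3), the first is immediate. For the metric (5), we bound separately the effect of changing $s$ and the effect of changing $k$.

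Taking $A=S$ in (11) gives $\nu s/2\ge I_{k-1}\ge Ck/2$. Lemma 1(a) then gives $\Phi_k^n(s)\ge(1-2\eta)\nu s/2$. Since $\Phi_k^n$ is convex and vanishes at zero,

$$
\Phi^n_k(s)-\Phi^n_k(s-\sigma_\ell)\ge\frac{\sigma_\ell}s\Phi^n_k(s)\ge(1-2\eta)I_\ell. \tag{13}
$$

Next we bound $s$ from above. We use $P(\chi_j^2>2j+3h)\le e^{-h}$ (Laurent and Massart 2000, Lemma 1) and the Chernoff bound $P(\chi^2_j\le jx)\le(ex)^{j/2}$.

By Cauchy–Schwarz, $\|f_i^n\|^2\le\mathbb Ef_i^2\,(n+\chi_n^2)$ for a chi-square variable $\chi^2_n$. The fitted sum of squares of $S$ is at most $2\|f^n_i\|^2+2\chi_k^2$, and $\mathrm{RSS}(S)\sim\chi^2_{n-k}$. Outside an event of probability $3e^{-h}$, the fitted sum is therefore at most $8k(h+1)(Qn\kappa^2+1)$, and $\mathrm{RSS}(S)\ge\nu e^{-1-2h/\nu}$. The ratio of the two sums is $e^s-1$, so

$$
n(e^s-1)\le44\,k(h+1)(Qn\kappa^2+1)e^{2h/\nu}.
$$

We have $e^{-\sigma_\ell}\le e^{2t_\ell}/\cosh^2\zeta_\ell$ and $e^{2t_\ell}\le4e^{2a_\ell/\nu}$. Since $\zeta_\ell\le2z_\ell$, (6) also gives

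$$
\frac{n\kappa^2}{\cosh^2\zeta_\ell}\le n\tanh^2\zeta_\ell\le2n\ln\cosh\zeta_\ell\le16I_\ell .
$$

Using $k\le2d$ and $\max(h+1,a_\ell)\le I_\ell$, we obtain

$$
n(e^{s-\sigma_\ell}-1)\le n(e^s-1)e^{-\sigma_\ell}\le6000\,dQ\,I_\ell^2\,e^{4I_\ell/\nu}.
$$

Put $X=I_\ell/\ell$, so that $X\ge C\ln(edQ)$. For large $C$, Lemma 1(b) gives

$$
\Phi^n_{k-\ell}(s-\sigma_\ell)-\Phi^n_k(s-\sigma_\ell)\le\frac\ell2\ln(6000\,d^3QX^2)+\frac{2d}\nu I_\ell\le2\eta I_\ell .
$$

Together with (13), this proves (12).

By (11) and (12), $L(W)-L(S)>b_\ell-\ell(1+\ln m)\ge h$. Thus $S$ is admissible and beats all its proper subsets.

*Case 3: neither set contains the other.* Write $U=W\cup B$, where $W=S\setminus A$, $|A|=\ell\ge1$, $B\subseteq V_i\setminus S$ and $|B|=u\ge1$. We fix $A$ and treat all $B$ at once.

Define $\mathcal H$, $D$ and $\varepsilon$ as in Case 2. This time, define $\xi$ and $\zeta\ge\zeta_\ell$ from $f_i-\mathbb E[f_i\mid x_{V_i\setminus A}]$. Put $v=\varepsilon+\xi\sinh\zeta$ and $w_B=\ln(\|v\|^2/\mathrm{RSS}(U))$.

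The projection of $x_i^n$ on $\mathcal H$ is $v$ plus a function of $x^n_{V_i\setminus A}$. Condition on $x^n_{V_i\setminus A}$ and on the Gram matrix of $(\varepsilon,\xi)$. This fixes $\|v\|$ and $T$. By rotation invariance, $v/\|v\|$ remains uniform on the unit sphere of $\mathcal H$. Moreover, $e^{-w_B}$ is its squared distance to a fixed affine subspace of dimension $u$. Lemma 1(d) therefore applies to each term of

$$
Z=\max_B\big[\Phi^D_u(w_B)+u/\eta-u\ln m\big].
$$

Since $1/(D-1)\le\eta/2$, the conditional probability that $Z>\eta\ln m+x$ is, for $x\ge0$, at most

$$
m\,e^{1/\eta}e^{-(1-\eta/2)(x+(1+\eta)\ln m)}+\sum_{u\ge2}\frac{e^{u/\eta}}{u!}e^{-x}=O\big(e^{-(1-\eta)x}\big).
$$

By Lemma 3, $Y=D\ln\cosh T$ is exponential with rate $(D-1)/D\ge1-\eta$. It is determined by the conditioning variables, so $\mathbb E\,e^{(1-2\eta)(Y+Z-\eta\ln m)}=O(1)$. Markov's inequality, Lemma 3 and (10) now show that, outside an event of probability $O(e^{-h})$, every $A$ satisfies

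$$
T\le t_\ell,\qquad Y+Z\le\eta\ln m+\frac{a_\ell}{1-2\eta}. \tag{14}
$$

Since $\mathrm{RSS}(S)\le\|\varepsilon\|^2$, the two inequalities of Lemma 3 give

$$
s_U\le s-\sigma_\ell+2\ln\cosh T+w_B .
$$

Apply (8) with $j=k-\ell$ and the Lipschitz bound, and then (12) and (14):

$$
\begin{aligned}
L(U)-L(S)&\ge\Psi_k(s)-\Psi_{k-\ell}(s-\sigma_\ell)-Y-Z-\ell(1+\ln m)\\
&>(1+5\eta)b_\ell-\eta b_\ell-\frac{b_\ell}{1-2\eta}>0 .
\end{aligned}
$$

Hence $S$ is admissible, and every competitor is either inadmissible or longer. A union bound over the nodes completes the proof. ∎

## 6 Limits of Any Learning Procedure

We now consider sequences of parameters $(m,d,\kappa,\delta)$ with $\delta\le1/3$. From here on,

$$
h=\ln\frac m\delta,\qquad N_\ell=N_\ell(h,\ln m),\qquad N=\max(N_1,N_d),\qquad N_*=\frac{2(h+d\ln m)}{\ln(1+d\kappa^2)} .
$$

We assume that

$$
d\ln(ed)=o(h+d\ln m),\qquad d=o(N). \tag{15}
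$$

These conditions imply $h\to\infty$ and $\ln d=o(h)$. For bounded $\kappa$, they hold if $m\to\infty$ and $d=m^{o(1)}$, and also if $m$ is fixed and $\delta\to0$.

Put $b=h+d\ln m$ and $c=1+\sqrt{h/b}$. By (6) and (7), $\phi(b/N_d)\le\zeta_d\le c\,\phi(b/N_d)\le\phi(c^2b/N_d)$. Since $\zeta_d=\phi(b/N_*)$,

$$
N_*\le N_d\le\Big(1+\sqrt{\tfrac h{h+d\ln m}}\Big)^2N_*\le4N_*. \tag{16}
$$

**Theorem 2.** Assume (15), fix $\gamma\in(0,1)$, and let $n\le(1-\gamma)\max(N_1,N_*)$. Eventually along the sequence, every procedure has error probability greater than $\delta$ on some member of $\mathcal G(m,d,\kappa)$ with spread at most $1$.

**Proof.** We use the following calculation. Suppose that two centered Gaussian distributions have relative covariance eigenvalues $1\pm\tanh t$, with all others equal to one. Under the first, the log-likelihood ratio of $n$ samples has mean $n\ln\cosh t$. Its variance is $n\tanh^2t$, which is at most twice the mean.

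We may assume that $\gamma\le1/4$. Since samples can be discarded, we may also assume that $n=\lfloor(1-\gamma)\max(N_1,N_*)\rfloor$. We consider two cases.

*Case 1: $N_1\ge N_*$.* Define $t>0$ by $n\ln\cosh t=(1-\gamma/2)h$, and put $z=\zeta_1-t$. Eventually $n\ge N_1/2$, so

$$
\phi(h/N_1)\le t\le2\phi(h/N_1)\le\zeta_1 .
$$

By (7), $z\ge0$ and $n\ln\cosh z\le(1-\gamma)(h+\ln m)$.

Let $P_0,P_1,P_2$ be centered bivariate Gaussian distributions whose variances in the directions $(1,\pm1)/\sqrt2$ are, respectively,

$$
1,\qquad \frac{e^{\pm\zeta_1}\cosh t}{\cosh z},\qquad\frac{e^{\pm z}}{\cosh z}.
$$

The distribution $P_1$ has correlation $\tanh\zeta_1$, so it is a single edge of strength $\kappa$. The eigenvalues of $P_2$ are $1\pm\tanh z$ relative to $P_0$, and $1\mp\tanh t$ relative to $P_1$.

Put $\Lambda=dP_1^n/dP_0^n$. Under $P_2^n$, Chebyshev's inequality gives

$$
\ln\frac{dP_2^n}{dP_1^n}=(1-\gamma/2)h+O_P(\sqrt h),\qquad \ln\Lambda\le\ln m-\frac{\gamma h}2+O_P(\sqrt h).
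$$

A change of measure shows that eventually

$$
p:=P_1^n(\Lambda<m/8)\ge\tfrac12e^{-(1-\gamma/4)h}.
$$

In particular, $mp/\delta\to\infty$.

Now draw $K$ uniformly from $\{0,\dots,\lceil m/4\rceil\}$, and draw a uniform matching with $K$ edges on the nodes. Give the matched pairs independent copies of $P_1$, and make the other variables independent and standard normal. All these networks lie in the class.

Deleting one edge multiplies the prior probability by $\binom{m-2K+2}2/K\ge m/8$. It divides the likelihood by the value of $\Lambda$ on that pair. The posterior mode is therefore wrong whenever some true edge has $\Lambda<m/8$. Given the matching, these events are independent. Since $K\ge m/8$ with probability at least $1/2$, the Bayes error is at least $\frac12(1-e^{-mp/8})$. This eventually exceeds $\delta$.

*Case 2: $N_*>N_1$.* Let $P_\emptyset$ make all variables independent and standard normal. For a set $J$ of $d+1$ nodes, let $P_J$ make the last node of $J$ a child of the others. Give this child equal coefficients, unit variance and multiple correlation $\tanh\zeta_d$. Then (2) holds with equality.

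Under $P_J^n$, the log-likelihood ratio against $P_\emptyset^n$ has mean $n\ln\cosh\zeta_d\le(1-\gamma)b$. It is therefore at most $(1-\gamma/2)b$ with probability tending to one.

Suppose that a procedure has error at most $\delta$ under every $P_J$. By a change of measure, it outputs each of these graphs under $P_\emptyset$ with probability at least $\frac12e^{-(1-\gamma/2)b}$. Its error under $P_\emptyset$ is then at least

$$
\frac12\binom m{d+1}e^{-(1-\gamma/2)b}\ge\frac\delta2\exp\Big(\frac{\gamma b}2-(d+1)\ln(d+1)\Big).
$$

By (15), this eventually exceeds $\delta$. ∎

Let $n^{\rm opt}$ be the least sample size at which some procedure has error at most $\delta$ throughout $\mathcal G(m,d,\kappa)$.

**Corollary 1.** Under (15), $(\frac14-o(1))N\le n^{\rm opt}\le(1+o(1))N$. Moreover, $n^{\rm opt}=(1+o(1))N$ in each of the following cases:

1. $d=1$;
2. $d\kappa^2\le3$;
3. $d\ln m=o(h)$;
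4. $h=o(d\ln m)$.

In the first three cases $N\sim N_1$, and $N_1$ is the solution of (1).

With a margin $(1+o(1))h$, the upper bound is attained by the pruned metric (3), with $\eta\to0$ slowly. It is also attained by the pruned RNML metric on the networks whose spread satisfies $d\ln Q=o(h+d\ln m)$.

**Proof.** Apply Theorem 1 with margin $h+\ln C$. By (15) and the condition on $Q$, both numerators in (7) change by factors $1+o(1)$. Since (7) is homogeneous, so does its solution. Letting $\gamma\to0$ slowly gives the upper bound. Theorem 2 and (16) give the general lower bound and cases 1 and 4.

Case 3 follows from $N_1\ge h/\ln\cosh(\zeta_1/2)$ and $N_d\le(h+d\ln m)/\ln\cosh(\zeta_d/2)$.

For case 2, put $t=\phi(h/n)$. The condition $n\ge N_\ell$ is equivalent to $\cosh(\zeta_\ell-t)\ge m^{\ell/n}\cosh t$, that is, to

$$
\sqrt{1-e^{-2h/n}}\le\theta_\ell:=\frac{\sqrt{1+\ell\kappa^2}-m^{\ell/n}}{\kappa\sqrt\ell}.
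$$

Equality at $\ell=1$ is (1). It suffices to show that, at $n=N_1$, the function $\theta_\ell$ is nondecreasing on $[1,d]$.

With $x=\ell\kappa^2$ and $y=\ell\ln m/n$, its derivative has the sign of $e^y(1-2y)-(1+x)^{-1/2}$. This expression decreases in $y$. Since $h\ge\ln m$, (7) gives $\kappa\ge\zeta_1\ge(2+\sqrt2)\sqrt{\ln m/n}$, so $y\le x/11$. At $y=x/11$, the expression is concave in $x$, zero at $x=0$ and positive at $x=3$. It is therefore nonnegative on $[0,3]$. ∎

## 7 Performance in the Low Dimensional Setting

Fix any nondegenerate Gaussian distribution, as Alipourfard and Gao do. It belongs to some $\mathcal G(m,d,\kappa)$ and has finite spread. With margin $2\ln n$, Theorem 1 bounds the error probability by $O(n^{-2})$. By the Borel–Cantelli lemma, the pruned RNML metric almost surely selects the minimal I-map for all large $n$. This includes the distributions for which the unmodified metric fails in Proposition 1.

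Larger margins give exponential decay. For fixed $m$, $d$ and $\kappa$, Corollary 1 gives $n^{\rm opt}\sim\ln(1/\delta)/\ln\cosh(\zeta_1/2)$ as $\delta\to0$. Equivalently, the minimax error probability is

$$
\left(\frac2{1+\sqrt{1+\kappa^2}}\right)^{n/2+o(n)} .
$$

The pruned RNML metric attains this exponent on every subclass of bounded spread.

## 8 Performance for Larger Networks

A *penalized likelihood criterion* minimizes $\frac n2\ln\mathrm{RSS}(U)+p(|U|)$ at each node, over all sets up to some size that is at least $d$. The deterministic function $p$ may depend on $n$, $m$, $d$, $\kappa$ and $\delta$. This covers AIC, BIC, the extended BIC of Chen and Chen (2008) for $m$ variables, and the original three-part code.

**Theorem 3.** Assume (15), $m\ge2d+2$ and $d\kappa^2\ge1$. Fix $\gamma\in(0,1)$, and let

$$
n\le(1-\gamma)\frac{2d(h+\ln m)}{\ln(1+d\kappa^2)} .
$$

Eventually, every penalized likelihood criterion has error probability greater than $\delta$ on some member of $\mathcal G(m,d,\kappa)$ with spread at most $1$.

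**Proof.** By Theorem 2, we may assume that $n\ge2d+2$. Put $x=(1-\gamma/2)(h+\ln m)$. By a *star* we mean a node with independent standard normal parents, coefficients $\kappa$ and unit noise variance. We consider two cases.

Suppose first that $p(d)-p(0)\ge dx$, and take one star with $d$ parents. At its center, $\mathrm{RSS}(\emptyset)\sim(1+d\kappa^2)\chi^2_{n-1}$ and $\mathrm{RSS}(\pi_i)\sim\chi^2_{n-d-1}$. The true parents thus improve the likelihood term by

$$
\frac n2\ln(1+d\kappa^2)+O_P(\sqrt n+d).
$$

Since $n\le3d(h+\ln m)$, this is less than $dx$ with probability tending to one. The empty set then beats the true parent set.

Otherwise, $p(j+1)-p(j)<x$ for some $j<d$. Take $\lfloor m/(2d+2)\rfloor$ disjoint stars with $j$ parents each. Make the remaining nodes isolated, and place them first in the ordering. There are at least $m^2/(16d)$ pairs consisting of a center and an isolated node.

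Adding such a node to the true parents of a center improves the likelihood term by $-\frac n2\ln v$, where $v\sim\mathrm{Beta}(\alpha,\frac12)$ and $\alpha=(n-j-2)/2\ge1$. This gain is at least $-\alpha\ln v$, whose density at $w>0$ is

$$
\frac{e^{-w}(1-e^{-w/\alpha})^{-1/2}}{\alpha\,\mathrm B(\alpha,\frac12)}\ge c\,e^{-w}w^{-1/2}
$$

for an absolute constant $c>0$. The expected number $\lambda$ of gains exceeding $x$ is therefore at least $m^2e^{-(1+o(1))x}/(16d)$. Hence $\lambda/\delta\to\infty$.

The gains are pairwise independent. Indeed, each has the same distribution given all columns except that of its center, and also given all columns except that of its isolated node. By the second moment inequality, some gain exceeds $x$ with probability at least $\lambda/(1+\lambda)$, which is eventually greater than $\delta$. On that event a true parent set is beaten. ∎

To compare the bounds, fix $\kappa$ and $Q$, and let $d\to\infty$ with $d=m^{o(1)}$. If $\delta=m^{-a}$ for a fixed $a>0$, the pruned RNML metric needs only $(2+o(1))\,d\ln m/\ln d$ observations, which is optimal. Every penalized likelihood criterion needs at least $2+a-o(1)$ times as many. If $h\ge d\ln m$, then $N=O(h)$, and the ratio is at least of order $d/\ln d$.

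## 9 Conclusion

We showed that a pruned RNML metric prefers the minimal I-map with an explicit finite sample guarantee. In the four cases of Corollary 1, no procedure reaches the same error probability with a constant fraction fewer observations. No choice of penalty gives penalized likelihood this property in general.

The leading constant remains undetermined when $d\ge2$, $d\kappa^2>3$ and $\ln(m/\delta)$ is of order $d\ln m$, unless $N_1\ge N_d$. There our bounds differ by a factor of at most four. We claim optimality only under (15), and for the RNML metric only under the stated bound on the spread. As in the original theorem, the ordering is known, and the guarantee concerns the exact minimizer of the score.
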